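\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\mA}{\bm{A}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mH}{\bm{H}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mS}{\bm{\Sigma}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\err}{\bm{\delta}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Simplifying the Analysis of Constrained Concept Refinement\\
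with a Scalar Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many interpretable models predict through concept embeddings, and errors in these embeddings cost accuracy. Liang, Michielssen and Fattahi proved that \emph{Constrained Concept Refinement} removes such errors at a linear rate under a sparse generative model. Their proof conditions on the samples in which each concept occurs, applies a sub-Gaussian covariance estimation theorem, and controls the number of those samples by a second concentration argument. In this paper, we give a short proof of their theorem that imports no concentration result. It consists of an identity for the loss, one elementary scalar inequality, and a union bound over a net. The same argument lowers the sample size from order $n^6/k^5$ to order $n^3/k^2$, where $k$ of the $n$ concepts are active in each sample. For $k\ge2$ and failure probability $e^{-n}$, the latter order is optimal.
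\end{abstract}

\section{Introduction}
A model that explains its predictions through human-defined concepts is only as reliable as its representation of those concepts. This applies to concept bottleneck models \citep{koh} and to methods based on Information Pursuit \citep{geman,chatt}, which predict from the answers to a few well-chosen queries. In practice the concepts are often embedded by a pretrained encoder, so their embeddings are inexact.

\citet{lmf} proposed \emph{Constrained Concept Refinement} (CCR) as a remedy. It trains the embeddings by gradient descent while keeping each one in a small ball around its initial value. Their main theorem states that, under a sparse orthogonal generative model, the embeddings converge linearly to the true ones and the loss tends to zero. Its proof, the only one we know of, takes several pages and relies on a covariance estimation theorem for its central estimate.

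This paper proves the theorem from first principles. We retain the outline of \citet{lmf}: identify the support, bound a spectrum, and project. The simplification comes mainly from a different treatment of the randomness. Our contributions are as follows.
\begin{itemize}
\item \textbf{A short, self-contained proof.} One scalar inequality (Lemma~\ref{lem:scalar}) handles the random supports and the random coefficients together. It removes the random subsamples, the binomial Chernoff bound and the sub-Gaussian norm estimates. Together with a brief net argument, it also replaces the covariance estimation theorem. Support recovery takes a single use of Cauchy--Schwarz.
\item \textbf{Accuracy and interpretability at full strength.} Theorem~\ref{thm:main} implies the original theorem. It allows fewer samples, a larger initial error and a larger step size, and all its constants are explicit.
\item \textbf{The single-input guarantee.} The other convergence theorem of \citet{lmf} reduces to a recursion on an interval (Theorem~\ref{thm:single}).
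\end{itemize}

\paragraph{Notations.}
We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\|\mA\|_{1,2}$ for the largest Euclidean norm of a column of $\mA$. The columns of $\mD$ are $\bd_1,\dots,\bd_n$, and likewise for $\mD^*$ and $\mD^{(t)}$. The symbol $\preceq$ is the positive semidefinite order, and $[n]=\{1,\dots,n\}$. Throughout, $n\ge2$ and $1\le k\le n$. We set
\[
p_1=\frac kn,\qquad p_2=\frac{k(k-1)}{n(n-1)}.
\]
These are the probabilities that a uniform $k$-subset of $[n]$ contains one given index and two given indices, respectively.

\section{Revisiting CCR}
We begin with the model and the algorithm of \citet{lmf}, which build on the framework of \citet{chatt}.

\begin{assumption}[Generative model]\label{ass}
The matrix $\mD^*\in\mathbb R^{d\times n}$ has orthonormal columns. An input is $\bx=\mD^*\bbeta$, where the support $S$ of $\bbeta$ is a uniform $k$-subset of $[n]$. Given $S$, the entries $\beta_j$, $j\in S$, are i.i.d.\ with mean zero, variance $\sigma^2$, and $0<\gamma\le|\beta_j|\le\Gamma$. For an independent $\bz\sim\mathcal N(\mathbf 0,\mI)$, the target is $y=\langle\bx,\bz\rangle$ and the answer to query $i$ is $r_i=\langle\bd_i^*,\bz\rangle$.
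\end{assumption}

Given embeddings $\mD$, let $T$ index the $k$ largest scores $|\langle\bd_i,\bx\rangle|$. The prediction and its loss on the input $\bx$ are
\[
\tilde f_{\mD}=\sum_{i\in T}\langle\bd_i,\bx\rangle r_i,
\qquad
\cL(\mD)=\bE_{\bz}\big[(\tilde f_{\mD}-y)^2\big].
\]
For i.i.d.\ inputs $\bx^1,\dots,\bx^m$ with supports $S^1,\dots,S^m$, let $\cL_m(\mD)$ be the average of the $m$ losses.

\begin{definition}[CCR]
Fix an initial matrix $\mD^{(0)}$, a radius $\rho$ and a step size $\eta$. Let $\Pi_i$ be the Euclidean projection onto the closed ball of radius $\rho$ around $\bd_i^{(0)}$. In the column-wise form analyzed by \citet[Appendix C]{lmf}, CCR is the iteration
\[
\bd_i^{(t+1)}=\Pi_i\Big(\bd_i^{(t)}-\eta\,\nabla_{\bd_i}\cL_m(\mD^{(t)})\Big),\qquad i\in[n].
\]
\end{definition}

The result we reprove is the following.

\begin{theorem}[{\citealp[Theorem 3.4]{lmf}}]\label{thm:lmf}
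Let Assumption~\ref{ass} hold with $d=n$. Let $m=\Omega\big(\frac{n^6}{\sigma^2k^5}\big)$, $\eta=O(\sigma^{-2})$, and $\|\mD^{(0)}-\mD^*\|_{1,2}=\rho\le\frac{\gamma}{8\sqrt k\,\Gamma}$. Then, with probability $1-n^{-\omega(1)}$, for all $t\ge0$,
\begin{align*}
\|\mD^{(t+1)}-\mD^*\|_{1,2}&\le\tau\,\|\mD^{(t)}-\mD^*\|_{1,2},
\qquad \tau=\sqrt{1-\tfrac{k(k-1)\sigma^2}{2n^2}\eta},\\
\cL_m(\mD^{(t)})&\le\frac km\sum_{h=1}^m\|\bx^h\|_2^2\;\|\mD^{(t)}-\mD^*\|_{1,2}^2 .
\end{align*}
\end{theorem}

The hidden constants need a comment. The one in the step size is small: the original proof takes $\eta<\frac{k-1}{128k\sigma^2}$. The one in the sample size must be allowed to depend on the size of the coefficients. Indeed, for $k=2$ and coefficients $\pm n^3$, an absolute constant would permit $m=O(1)$. A given concept would then, with probability tending to one, occur in no sample, and its embedding would never move. We obtain the constant $2^{14}\Gamma^2$, which is absolute under the normalization $\Gamma\le1$.

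\subsection{The Main Obstacle: Random Hessians}
The proof of Theorem~\ref{thm:lmf} turns on the extreme eigenvalues of
\begin{equation}\label{eq:H}
\mH_i=\frac1m\sum_{h=1}^m\one\{i\in S^h\}\,\bx^h\bx^{h\top},\qquad i\in[n].
\end{equation}
\citet{lmf} condition on the set $Q_i=\{h:i\in S^h\}$ and estimate the sub-Gaussian constant of the conditional law. They then invoke the covariance estimation theorem of \citet{versh}, whose proof uses Orlicz norms, Bernstein's inequality and a net. Finally, they bound $|Q_i|$ by a Chernoff inequality and merge the two estimates.

The natural shortcut is the matrix Chernoff inequality \citep{tropp12}, but it does not give the whole theorem. For $k=n$ and coefficients $\pm1$, it bounds the probability that $\lambda_{\min}(\mH_i)\le\frac12$ by $ne^{-\Theta(m/n)}$. This is vacuous when $m=\Theta(n)$, a case that Theorem~\ref{thm:lmf} covers.

\section{Our Proposed Analysis}
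The discussion above raises a question.

\emph{Can one elementary estimate control the supports and the coefficients at once, for every sparsity level?}

We answer it with two lemmas, both proved in Appendix~\ref{app:lemmas}.

\paragraph{An identity for the loss.}
Near $\mD^*$, the loss is a quadratic function in which the columns do not interact.

\begin{lemma}\label{lem:loss}
Under Assumption~\ref{ass}, if $\|\mD-\mD^*\|_{1,2}<\frac{\gamma}{2\sqrt k\,\Gamma}$, then
\[
\cL(\mD)=\sum_{i\in S}\langle\bd_i-\bd_i^*,\bx\rangle^2 .
\]
\end{lemma}

Both of our theorems assume
\begin{equation}\label{eq:init}
\|\mD^{(0)}-\mD^*\|_{1,2}\le\rho<\frac{\gamma}{4\sqrt k\,\Gamma}.
\end{equation}
The projection then keeps $\|\mD^{(t)}-\mD^*\|_{1,2}\le2\rho$. Hence the identity holds in a neighborhood of every iterate and may be differentiated there.

\paragraph{A scalar inequality.}
The next lemma is our only concentration estimate.

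\begin{lemma}\label{lem:scalar}
Let $\xi_1,\dots,\xi_n$ be independent with mean zero conditionally on a random set $S$, and suppose that $\sum_j\xi_j^2\le1$. Put $Y=\sum_j\xi_j$ and $\mu=\bE Y^2$. Then independent copies $Y_1,\dots,Y_m$ of $Y$ satisfy
\[
\bP\bigg(\Big|\frac1m\sum_{h=1}^mY_h^2-\mu\Big|>\frac\mu4\bigg)\le2e^{-m\mu/2048}.
\]
\end{lemma}

The lemma rests on the bound $\bE e^{\theta Y}\le1+\mu(e^{\theta^2}-1)$. Its right side is \emph{affine} in the variance, so the bound survives averaging over $S$ unchanged. A sample that omits concept $i$ is simply one with $Y=0$, and we never have to count such samples.

\subsection{Accuracy and Interpretability Guarantees}
Lemma~\ref{lem:loss} alone settles the case of one input, recovering Theorem 3.3 of \citet{lmf}.

\begin{theorem}\label{thm:single}
Let Assumption~\ref{ass} and \eqref{eq:init} hold. If CCR is run on a single input $\bx$ with $0<\eta<1/(2\|\bx\|_2^2)$, then
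$\cL(\mD^{(t+1)})\le(1-2\eta\|\bx\|_2^2)^2\,\cL(\mD^{(t)})$ for all $t\ge0$.
\end{theorem}

Adding Lemma~\ref{lem:scalar} gives the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold with $d=n$, and let
\begin{equation}\label{eq:m}
m\ge2^{14}\,\frac{\Gamma^2n^3}{\sigma^2k^2}.
\end{equation}
With probability at least $1-e^{-n}$, the following hold for all $\mD^{(0)}$ and $\rho$ satisfying \eqref{eq:init}, all $0<\eta\le\frac{n}{3k\sigma^2}$, and all $t\ge0$:
\begin{itemize}
\item \textbf{(Interpretability)} $\|\mD^{(t+1)}-\mD^*\|_{1,2}\le(1-p_2\sigma^2\eta)\,\|\mD^{(t)}-\mD^*\|_{1,2}$.
\item \textbf{(Accuracy)} $\cL_m(\mD^{(t)})\le\frac km\sum_{h=1}^m\|\bx^h\|_2^2\;\|\mD^{(t)}-\mD^*\|_{1,2}^2$.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:main} implies Theorem~\ref{thm:lmf}. The admissible ranges of $\rho$ and $\eta$ contain the original ones, $n^3/k^2\le n^6/k^5$, and $e^{-n}=n^{-\omega(1)}$. Moreover, $0\le p_2\sigma^2\eta\le\frac13$, so
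\[
1-p_2\sigma^2\eta\le\sqrt{1-p_2\sigma^2\eta}\le\tau .
\]
Complete proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:lit} records the origin of the tools, and Appendix~\ref{app:disc} discusses sharpness. Neither is needed for the proofs.

\section*{Impact Statement}
This work makes the main guarantee for CCR easier to verify and makes its constants explicit. Like the original result, it concerns an idealized model in which interpretability means closeness to orthonormal true embeddings. It makes no claim about explanations produced on real data.

\begin{thebibliography}{99}
\bibitem[Arora et al.(2015)]{arora}
S.~Arora, R.~Ge, T.~Ma, and A.~Moitra. Simple, efficient, and neural algorithms for sparse coding. \emph{COLT}, 2015.
\bibitem[Baraniuk et al.(2008)]{bddw}
R.~Baraniuk, M.~Davenport, R.~DeVore, and M.~Wakin. A simple proof of the restricted isometry property for random matrices. \emph{Constructive Approximation}, 28:253--263, 2008.
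\bibitem[Chattopadhyay et al.(2023)]{chatt}
A.~Chattopadhyay, R.~Pilgrim, and R.~Vidal. Information maximization perspective of orthogonal matching pursuit with applications to explainable AI. \emph{NeurIPS}, 2023.
\bibitem[Garivier and Pilliat(2025)]{gp}
A.~Garivier and E.~Pilliat. On sparsity and sub-Gaussianity in the Johnson--Lindenstrauss lemma. \emph{Transactions on Machine Learning Research}, 2025.
\bibitem[Geman and Jedynak(1996)]{geman}
D.~Geman and B.~Jedynak. An active testing model for tracking roads in satellite images. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 18:1--14, 1996.
\bibitem[Koh et al.(2020)]{koh}
P.~W. Koh, T.~Nguyen, Y.~S. Tang, S.~Mussmann, E.~Pierson, B.~Kim, and P.~Liang. Concept bottleneck models. \emph{ICML}, 2020.
\bibitem[Liang et al.(2025)]{lmf}
G.~Liang, S.~Michielssen, and S.~Fattahi. Enhancing performance of explainable AI models with constrained concept refinement. \emph{ICML}, PMLR 267:37299--37338, 2025. arXiv:2502.06775.
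\bibitem[Matou\v{s}ek(2008)]{mat}
J.~Matou\v{s}ek. On variants of the Johnson--Lindenstrauss lemma. \emph{Random Structures \& Algorithms}, 33:142--156, 2008.
\bibitem[Oliveira(2016)]{oli}
R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probability Theory and Related Fields}, 166:1175--1194, 2016.
\bibitem[Tropp(2012)]{tropp12}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.
\bibitem[Tropp(2025)]{tropp25}
J.~A. Tropp. Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. arXiv:2501.16578, 2025.
\bibitem[Vershynin(2018)]{versh}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section{Related Literature}\label{app:lit}

\paragraph{Concept refinement and dictionary learning.}
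The closest work is \citet{lmf}. The model, the algorithm, the form of both theorems, and the reduction to the matrices \eqref{eq:H} are theirs, as is the use of convexity to handle the projection. Recovering the support by thresholding near the true dictionary is a standard step in dictionary learning; see \citet{arora}.

\paragraph{Concentration and nets.}
Concentration in a fixed direction followed by a union bound over a net is a classical scheme \citep{bddw}, and our net step is the textbook one \citep[Chapter 4]{versh}. The ingredients of Lemma~\ref{lem:scalar} are also known. The inequality $e^x\le x+e^{x^2}$ appears in the proof of Proposition 2.5.2 of \citet{versh}. Linearizing a square with an auxiliary Gaussian is the Hubbard--Stratonovich device. Exponential moments of squares underlie elementary proofs of the Johnson--Lindenstrauss lemma, including its sparse versions \citep{mat,gp}. Our part is to combine these so that the bound stays affine in the variance, and to apply it directly to \eqref{eq:H}.

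\paragraph{Smallest eigenvalues.}
\citet{oli} and \citet{tropp25} bound the least eigenvalue of a sample covariance matrix under much weaker moment assumptions. They use PAC-Bayesian and Gaussian comparison methods, respectively. Bounded coefficients make these tools unnecessary here.

\section{Further Discussion}\label{app:disc}

\paragraph{Convergence Speed.}
At the largest admissible step size, the contraction factor in Theorem~\ref{thm:main} is $1-\frac{k-1}{3(n-1)}$. For $k\ge2$, the error is therefore halved every $O(n/k)$ iterations, compared with $O(n^2/k^2)$ from Theorem~\ref{thm:lmf}. For $k=1$, the factor is one in both theorems.

\paragraph{Sample Size.}
At failure probability $e^{-n}$, condition \eqref{eq:m} is optimal up to its numerical constant, even for the weaker factor $\tau$.

\begin{proposition}
Let $2\le k\le n=d$, $0<\sigma\le\Gamma$, $0<\eta\le\frac{n}{3k\sigma^2}$, and $m<\frac{\Gamma^2n^3}{2\sigma^2k^2}$. There is a coefficient law satisfying Assumption~\ref{ass} for which, with probability greater than $e^{-n}$, some $\mD^{(0)}$ and $\rho$ satisfying \eqref{eq:init} give
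$\|\mD^{(1)}-\mD^*\|_{1,2}>\tau\|\mD^{(0)}-\mD^*\|_{1,2}$.
\end{proposition}

\begin{proof}
Put $\gamma^2=\frac{k(k-1)\sigma^2}{16n^2}$, so that $\tau=\sqrt{1-8\eta\gamma^2}<1-2\eta\gamma^2$. Take the symmetric law on $\{\pm\gamma,\pm\Gamma\}$ with variance $\sigma^2$. It gives $\{\pm\Gamma\}$ mass at most $\sigma^2/\Gamma^2$. Let $a=p_2\sigma^2/\Gamma^2$. Since $p_2\le k^2/n^2$, we have $m<n/(2a)$.

If $a>\frac12$, then $m<n$ and $\mH_1$ is singular. If $a\le\frac12$, then with probability at least $(1-a)^m\ge e^{-2am}>e^{-n}$ no sample has both $1\in S$ and $|\beta_2|=\Gamma$, and in that event $\bd_2^{*\top}\mH_1\bd_2^*\le\gamma^2$. In either case $\mH_1$ has a unit eigenvector $\bv$ with eigenvalue $\lambda\in[0,\gamma^2]$.

For any admissible $\rho>0$, start from $\mD^*$ with $\rho\bv$ added to its first column. By Lemma~\ref{lem:loss}, the gradient step changes that column's error to $(1-2\eta\lambda)\rho\bv$. The resulting point is feasible, and its error exceeds $\tau\rho$.
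\end{proof}

We do not claim optimality at lower confidence. For example, if a polynomially small failure probability suffices and $k\log n\ll n$, the matrix Chernoff inequality needs fewer samples.

\section{Proof of Theorems}\label{app:proofs}
Write $\err_i^{(t)}=\bd_i^{(t)}-\bd_i^*$.

\subsection{Proof of Theorem~\ref{thm:single}}
Fix $i\in S$ and let $\bu=\bx/\|\bx\|_2$. By Lemma~\ref{lem:loss}, the gradient in column $i$ is $2\langle\err_i^{(t)},\bx\rangle\bx$. By induction, $\bd_i^{(t)}=\bd_i^{(0)}+a_t\bu$ for scalars $a_t$, since on this line $\Pi_i$ clips the coefficient to $[-\rho,\rho]$. Let $a^*=\langle\bd_i^*-\bd_i^{(0)},\bu\rangle$, which lies in $[-\rho,\rho]$. Then $\langle\err_i^{(t)},\bx\rangle=\|\bx\|_2(a_t-a^*)$, and $a_{t+1}$ is the clipped value of $a_t-2\eta\|\bx\|_2^2(a_t-a^*)$. Clipping does not increase the distance to $a^*$, so
\[
|\langle\err_i^{(t+1)},\bx\rangle|\le(1-2\eta\|\bx\|_2^2)\,|\langle\err_i^{(t)},\bx\rangle| .
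\]
Square, sum over $i\in S$, and apply Lemma~\ref{lem:loss}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
The model and the algorithm are invariant under an orthogonal change of coordinates, so we take $\mD^*=\mI$ and $\bx=\bbeta$. We first locate the spectrum of each $\mH_i$ and then read off both conclusions.

\medskip
\noindent$\bullet$ \textbf{Step 1: Bounding the spectrum.}
We show that, with probability at least $1-e^{-n}$,
\begin{equation}\label{eq:spec}
\tfrac12p_2\sigma^2\mI\preceq\mH_i\preceq\tfrac32p_1\sigma^2\mI\qquad\text{for all }i\in[n].
\end{equation}
Fix $i$. The matrix $\mS=\bE\mH_i$ is diagonal, with $p_1\sigma^2$ in position $i$ and $p_2\sigma^2\le p_1\sigma^2$ elsewhere. It therefore suffices to show $\frac12\mS\preceq\mH_i\preceq\frac32\mS$. If $k=1$, both $\mH_i$ and $\mS$ vanish outside the entry $(i,i)$, and for this purpose we regard them as $1\times1$ matrices. In all cases we then have $\mS\succeq\frac{k^2\sigma^2}{2n^2}\mI$, and the goal is $\|\mA\|_2\le\frac12$ for $\mA=\mS^{-1/2}\mH_i\mS^{-1/2}-\mI$.

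Fix a unit vector $\bw$, and let $\bu$ be the unit vector in the direction of $\mS^{-1/2}\bw$. The variables $\xi_j=\one\{i\in S\}u_j\beta_j/\Gamma$ satisfy the hypotheses of Lemma~\ref{lem:scalar}, with
\[
\frac1m\sum_hY_h^2=\frac{\bu^\top\mH_i\bu}{\Gamma^2},
\qquad
\mu=\frac{\bu^\top\mS\bu}{\Gamma^2}\ge\frac{k^2\sigma^2}{2n^2\Gamma^2}.
\]
The ratio of these two quantities is $1+\bw^\top\mA\bw$. Hence the lemma and \eqref{eq:m} give
\begin{equation}\label{eq:dir}
\bP\big(|\bw^\top\mA\bw|>\tfrac14\big)\le2e^{-4n}.
\end{equation}

Let $N$ be a maximal set of unit vectors with pairwise distances greater than $\frac14$. The balls of radius $\frac18$ around them are disjoint and lie in a ball of radius $\frac98$, so $|N|\le9^n$. Suppose that $|\bw^\top\mA\bw|\le\frac14$ for all $\bw\in N$. Choose a unit vector $\bv$ with $|\bv^\top\mA\bv|=\|\mA\|_2$ and, by maximality, $\bw\in N$ with $\|\bv-\bw\|_2\le\frac14$. Then
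\[
\|\mA\|_2\le|\bw^\top\mA\bw|+|(\bv-\bw)^\top\mA(\bv+\bw)|\le\tfrac14+\tfrac12\|\mA\|_2,
\]
so $\|\mA\|_2\le\frac12$. By \eqref{eq:dir} and a union bound over $i$ and $N$, \eqref{eq:spec} fails with probability at most $2n\,9^ne^{-4n}\le18^ne^{-4n}\le e^{-n}$.

\medskip
\noindent$\bullet$ \textbf{Step 2: Establishing interpretability and accuracy.}
Assume \eqref{eq:spec}, an event that does not involve $\mD^{(0)}$, $\rho$, $\eta$ or $t$. By Lemma~\ref{lem:loss}, near every iterate,
\begin{equation}\label{eq:quad}
\cL_m(\mD)=\frac1m\sum_{h=1}^m\sum_{i\in S^h}\langle\bd_i-\bd_i^*,\bx^h\rangle^2
=\sum_{i=1}^n(\bd_i-\bd_i^*)^\top\mH_i(\bd_i-\bd_i^*).
\end{equation}
Cauchy--Schwarz in the middle expression, with $|S^h|=k$, gives the accuracy bound.

By \eqref{eq:quad}, the gradient step multiplies $\err_i^{(t)}$ by the symmetric matrix $\mI-2\eta\mH_i$. By \eqref{eq:spec} and $3p_1\sigma^2\eta\le1$, its eigenvalues lie in $[0,1-p_2\sigma^2\eta]$. The map $\Pi_i$ projects onto a closed convex set containing $\bd_i^*$, so it does not increase the distance to $\bd_i^*$. Therefore
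\[
\|\err_i^{(t+1)}\|_2\le\|(\mI-2\eta\mH_i)\err_i^{(t)}\|_2\le(1-p_2\sigma^2\eta)\|\err_i^{(t)}\|_2 .
\]
Taking the maximum over $i$ gives the interpretability bound. \qed

\subsection{Proof of Lemmas}\label{app:lemmas}

\subsubsection{Proof of Lemma~\ref{lem:loss}}
Since $\beta_i=\langle\bd_i^*,\bx\rangle$ and $\|\bx\|_2\le\sqrt k\,\Gamma$, Cauchy--Schwarz gives
\[
|\langle\bd_i,\bx\rangle-\beta_i|=|\langle\bd_i-\bd_i^*,\bx\rangle|<\gamma/2\qquad\text{for all }i.
\]
The scores are thus above $\gamma/2$ on $S$ and below $\gamma/2$ off $S$, so $T=S$. As $y=\sum_{i\in S}\beta_ir_i$, we get $\tilde f_{\mD}-y=\sum_{i\in S}\langle\bd_i-\bd_i^*,\bx\rangle r_i$. The $r_i$ are independent standard Gaussians, and the identity follows. \qed

\subsubsection{Proof of Lemma~\ref{lem:scalar}}
We use $e^x\le x+e^{x^2}$. For $x\le1$ this follows from $e^x\le1+x+x^2$, and for $x\ge1$ from $x\le x^2$.

Let $V=\sum_j\xi_j^2$, so that $V\in[0,1]$ and $\bE V=\mu$. For real $\theta$,
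\[
\bE e^{\theta Y}
=\bE\prod_j\bE\big[e^{\theta\xi_j}\mid S\big]
\le\bE\prod_j\bE\big[e^{\theta^2\xi_j^2}\mid S\big]
=\bE e^{\theta^2V}
\le1+\mu\big(e^{\theta^2}-1\big),
\]
where the last step uses the convexity of $v\mapsto e^{\theta^2v}$ on $[0,1]$. Set $Z=Y^2/8$. Substitute $\theta=g/2$ for an independent standard Gaussian $g$, and average over $g$. Since $\bE_ge^{gY/2}=e^Z$ and $\bE e^{g^2/4}=\sqrt2<\frac32$, we obtain $\bE e^Z\le1+\mu/2$.

For $|s|\le1$, comparing power series gives $e^{sZ}\le1+sZ+s^2(e^Z-1)$. Hence
\[
\bE e^{s(Z-\bE Z)}\le e^{-s\bE Z}\big(1+s\,\bE Z+s^2\mu/2\big)\le e^{s^2\mu/2}.
\]
With $Z_h=Y_h^2/8$, the event in the lemma is $|\sum_h(Z_h-\bE Z)|>m\mu/32$. Markov's inequality with $s=\pm\frac1{32}$ bounds each of the two tails by
$\exp\big(\frac{m\mu}{2048}-\frac{m\mu}{1024}\big)=e^{-m\mu/2048}$. \qed

\end{document}
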